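# A Short Proof of Fast Rates for Gradient Descent on Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Wang, Ying and Zhou (2026) proved that gradient descent on a shallow ReLU network of polylogarithmic width has risk $\widetilde O(1/(n\gamma^2))$ with high probability, when the $n$ training examples are NTK-separable with margin $\gamma$. We give a short, self-contained proof of this theorem under weaker hypotheses. Activation patterns enter only once, in a linearization lemma for the Euclidean norm. The generalization argument works at every width. A quadratic penalty separates the neurons, and an induction on the sample size then gives the fast rate without covering numbers, chaining or localization. The only concentration result we quote is Hoeffding's inequality.

**Keywords:** ReLU networks, Gradient descent, Fast rates, Shattering, Neural tangent kernel

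## 1 Introduction

A basic test for the theory of neural networks is classification of data that the neural tangent kernel (NTK) features separate with margin $\gamma$. Ji and Telgarsky (2020) showed that a ReLU network of width $\widetilde\Omega(\gamma^{-8})$, trained by gradient descent, has test error $\widetilde O(1/(\sqrt n\gamma^2))$. The main theorem of Lei et al. (2026, Theorem 18) gives the nearly optimal risk bound $\widetilde O(1/(n\gamma^2))$ at the same width.

Their proof follows the iterates in two norms. It analyzes activation patterns three times: for convergence, for a Rademacher complexity, and for the construction of a reference model. The rate $1/n$ then comes from a theorem of Srebro et al. (2010), which in turn rests on covering number estimates, chaining and local Rademacher complexities. This suggests a question.

*Is there a short proof of the same theorem from first principles?*

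We give such a proof, in three steps.

1. One linearization lemma yields both the convergence of gradient descent and the reference model. Only Euclidean distances are tracked.
2. Networks in any Euclidean ball of radius $B$ have Rademacher complexity at most $B/\sqrt n$. The proof is a single display and uses neither the initialization nor the width.
3. An induction bounds an exponential moment of the generalization gap at one loss level by the number of shattered subsets of the sample. Integrating over the levels gives the fast rate.

The argument also removes hypotheses. The separating direction may depend on the sample, and it needs no bound on its $(2,\infty)$-norm.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

### 2.1 Optimization

Our convergence proof follows the comparison argument of Ji and Telgarsky (2020), which combines convexity of the loss with homogeneity of the ReLU. The count of neurons that start near the kink also appears there. Bounding the number of sign changes through the Euclidean distance alone is familiar from deep networks (Allen-Zhu et al., 2019; Chen et al., 2021). Lei et al. (2026) treat general self-bounding losses through co-coercivity and a weak convexity inequality. We avoid both, because a bounded error in the prediction changes such a loss by only a bounded factor.

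### 2.2 Generalization

For linear predictors, the rate $1/(n\gamma^2)$ is optimal up to logarithms (Shamir, 2021; Schliserman and Koren, 2023). Taheri and Thrampoulidis (2024) obtain it in expectation for smooth activations. Li et al. (2025) extend the approach of Lei et al. (2026) to deep ReLU networks, again through Srebro et al. (2010).

Daniely and Granot (2024) and Lei and Xie (2026) bound the complexity of shallow networks around an arbitrary initialization. They let the output layer vary, use multiscale arguments, and lose logarithms of the width. For a fixed output layer we combine two older devices: a quadratic penalty, as used for linear classes (Kakade et al., 2008), and contraction with an additive term (Ledoux and Talagrand, 1991; Meir and Zhang, 2003).

The recursion for the number of shattered sets is due to Pajor (1985), and Alon et al. (2021) used it for partial concept classes. The closest result we know to our Lemma 13 is the $\varepsilon$-net theorem for partial classes of Bourneuf et al. (2025), which corresponds to zero empirical error. Aiyer et al. (2026) and Alon et al. (2026) use partial classes to obtain covering numbers and additive uniform convergence. From Srebro et al. (2010) we borrow two elementary observations: the square root of a smooth nonnegative loss is Lipschitz, and Rademacher averages limit the size of shattered sets.

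## 3 Shallow ReLU Networks

We use the setting of Lei et al. (2026). The sample $S$ consists of $n\ge2$ independent points $\mathbf z_i=(\mathbf x_i,y_i)$ with law $\rho$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X\subseteq\mathbb R^d$. For $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)\in\mathbb R^{dm}$ and $\sigma(s)=\max\{s,0\}$, put

$$\Phi(\mathbf W;\mathbf x)=\sum_{j=1}^m a_j\sigma(\mathbf w_j^\top\mathbf x),\qquad f(\mathbf W;\mathbf z)=\ell(y\Phi(\mathbf W;\mathbf x)).$$

The empirical and population risks are $F_S(\mathbf W)=\frac1n\sum_i f(\mathbf W;\mathbf z_i)$ and $F(\mathbf W)=\mathbb E_{\mathbf z}f(\mathbf W;\mathbf z)$. We write $\|\cdot\|$ for the Euclidean norm, $[k]$ for $\{1,\dots,k\}$, and $\lesssim$ for an inequality up to a universal constant.

The width $m$ is even, and the output weights $a_j\in\{\pm1/\sqrt m\}$ are fixed with $a_{j+m/2}=-a_j$. The initial weights $\mathbf w_{1,1},\dots,\mathbf w_{1,m/2}$ are independent $N(0,I_d)$ vectors, independent of $S$, and $\mathbf w_{1,j+m/2}=\mathbf w_{1,j}$.

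**Definition 1 (Gradient descent)** *Let $\nabla\Phi(\mathbf W;\mathbf x)$ be the vector with blocks $a_j\mathbb I[\mathbf w_j^\top\mathbf x\ge0]\,\mathbf x$. For a step size $\eta>0$ and $t\in[T]$, set*

$$\mathbf W_{t+1}=\mathbf W_t-\eta\nabla F_S(\mathbf W_t),\qquad \nabla F_S(\mathbf W)=\frac1n\sum_{i=1}^n y_i\ell'(y_i\Phi(\mathbf W;\mathbf x_i))\nabla\Phi(\mathbf W;\mathbf x_i).$$

The next two assumptions are in force throughout.

**Assumption 1** *The loss $\ell$ is convex and nonnegative, $\ell'$ is $L$-Lipschitz, and $|\ell'|\le\ell$.*

**Assumption 2** *Every $\mathbf x\in\mathcal X$ is a unit vector.*

The definitions and the Cauchy–Schwarz inequality show that $\Phi(\cdot\,;\mathbf x)$ is $1$-Lipschitz and

$$\Phi(\mathbf W_1;\mathbf x)=0,\qquad \langle\nabla\Phi(\mathbf W;\mathbf x),\mathbf W\rangle=\Phi(\mathbf W;\mathbf x),\qquad \|\nabla\Phi(\mathbf W;\mathbf x)\|\le1. \tag{3.1}$$

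The loss satisfies

$$\ell(s)\le e^{|s-s'|}\ell(s'),\qquad \ell'(s)^2\le2L\ell(s),\qquad \big|\sqrt{\ell(s)}-\sqrt{\ell(s')}\big|\le\sqrt{L/2}\,|s-s'|. \tag{3.2}$$

The first inequality follows by integrating $|\ell'|\le\ell$. It shows that $\ell>0$, apart from the trivial case $\ell\equiv0$, which we exclude. The second follows from $0\le\ell(s-\ell'(s)/L)\le\ell(s)-\ell'(s)^2/(2L)$. The third follows from the second by differentiating $\sqrt\ell$.

**Error decomposition.** We write $F=8F_S+(F-8F_S)$. The first term is bounded along the trajectory, and the second uniformly on a ball.

## 4 Main Results

### 4.1 Optimization Analysis

Fix $\delta\in(0,1)$ and a deterministic number $K>0$ such that

$$m\ge\max\{80K^4,\;64K^2\log(n/\delta)\}. \tag{4.1}$$

The following lemma is the only place where the width and the Gaussian initialization are used.

**Lemma 2 (Linearization)** *Under (4.1), there is an event $E$ of probability at least $1-\delta/4$ on which*

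$$\big|\Phi(\mathbf W^*;\mathbf x_i)-\langle\nabla\Phi(\mathbf W;\mathbf x_i),\mathbf W^*\rangle\big|\le\log3$$

*for all $i\in[n]$ and all $\mathbf W^*,\mathbf W$ with $\|\mathbf W^*-\mathbf W_1\|^2\le K$ and $\|\mathbf W-\mathbf W^*\|^2\le2K$.*

Following Lei et al. (2026), we measure a reference model $\mathbf W^*$ by

$$\mathfrak C_S(\mathbf W^*)=3\eta TF_S(\mathbf W^*)+\|\mathbf W_1-\mathbf W^*\|^2 .$$

**Theorem 3 (Optimization)** *Assume (4.1) and $\eta\le4/(5L)$. On $E$, every $\mathbf W^*$ with $\mathfrak C_S(\mathbf W^*)\le K$ satisfies*

$$\|\mathbf W_t-\mathbf W^*\|^2+\frac{2\eta}5\sum_{k<t}F_S(\mathbf W_k)\le2\mathfrak C_S(\mathbf W^*),\qquad t\in[T+1].$$

**Remark 4 (Comparison)** Theorem 3 of Lei et al. (2026) assumes $m\ge64\log(n/\delta)\mathfrak C_S^2(\mathbf W^*)$, and their Eq. (4.3) forces $m\ge\frac{256}\pi\mathfrak C_S^4(\mathbf W^*)$. Since $256/\pi>80$, their hypotheses give $\mathfrak C_S(\mathbf W^*)\le K$ for the largest $K$ allowed by (4.1). We recover their conclusions up to factors $2$ and $5$, without their second step size condition. This includes their bound in the norm $\|\mathbf W\|_{2,\infty}=\max_j\|\mathbf w_j\|$, since step $k$ moves each neuron by at most $\eta F_S(\mathbf W_k)/\sqrt m$. We will not need that bound.

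### 4.2 Generalization Analysis

The next theorem holds at every width.

**Theorem 5 (Uniform bound)** *Fix $\mathbf V\in\mathbb R^{dm}$ and $B>0$, and let $b=2\sup_{\mathbf z}f(\mathbf V;\mathbf z)+LB^2$. With probability at least $1-\delta$, every $\mathbf W$ with $\|\mathbf W-\mathbf V\|\le B$ satisfies*

$$F(\mathbf W)\le8F_S(\mathbf W)+\frac{16LB^2\log_2^2(n+1)+8b\log_2(2/\delta)}n .$$

**Remark 6 (Idea)** Call a loss low if it is at most $u$, and high if it exceeds $4u$. The ball can realize all patterns of low and high losses on at most $2LB^2/u$ points. Level $u$ therefore contributes about $LB^2\log n/(nu)$ to the gap. Integrating $1/u$ costs one more logarithm.

Theorems 3 and 5 combine into risk bounds. Put $\Lambda=\log^2n+\log(2/\delta)$.

**Theorem 7 (Risk bounds)** *Assume (4.1) and $\eta\le4/(5L)$. Each of the following statements holds on a subevent of $E$ of probability at least $1-\delta$.*

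*(a) If some $\mathbf W^*$, possibly depending on $S$, has $\mathfrak C_S(\mathbf W^*)\le K$, then*

$$\frac1T\sum_{t=1}^TF(\mathbf W_t)\lesssim\frac K{\eta T}+\frac{LK\Lambda+\ell(0)\log(2/\delta)}n .$$

*(b) Let $\mathbf W^*$ and $b_*\ge\sup_{\mathbf z}f(\mathbf W^*;\mathbf z)$ be chosen before $S$ is drawn, possibly depending on $\mathbf W_1$. Set*

$$\mathfrak C=3\eta T\Big(2F(\mathbf W^*)+\frac{7b_*\log(2/\delta)}{6n}\Big)+\|\mathbf W_1-\mathbf W^*\|^2 .$$

*If $\mathfrak C_S(\mathbf W^*)\le K$, then*

$$\frac1T\sum_{t=1}^TF(\mathbf W_t)\lesssim\frac{\mathfrak C}{\eta T}+\frac{L\mathfrak C\Lambda+b_*\log(2/\delta)}n .$$

**Remark 8 (Comparison)** Part (b) is the general bound of Lei et al. (2026, Theorem 12), with $\log^2n$ in place of $\log^3n$ and without their width-dependent term. We keep the term $L\mathfrak C\log(2/\delta)/n$, which occurs in the last display of their proof but not in their statement. Thus (b) implies the bound their proof reaches for every $\delta$, and the printed bound when $\log(2/\delta)\lesssim\log^3n$.

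Their realizability assumption supplies a model with $F_S(\mathbf W^*)\le1/T$ and $\|\mathbf W^*-\mathbf W_1\|\le g(1/T)$. Part (a) with $K=3/L+g^2(1/T)$ and $\eta T\asymp n$ then gives the rate $\widetilde O(K/n)$ of their Theorem 14 and Corollary 15. The model need not be independent of $S$.

### 4.3 Connection to NTK Separability

**Assumption 3 (NTK separability)** *There is a unit vector $\mathbf W_*\in\mathbb R^{dm}$ with $y_i\langle\nabla\Phi(\mathbf W_1;\mathbf x_i),\mathbf W_*\rangle\ge\gamma$ for all $i\in[n]$.*

By (3.1), only margins $\gamma\le1$ can occur. We can now state the main theorem.

**Theorem 9 (Risk bounds under NTK separability)** *Let $\ell(s)=\log(1+e^{-s})$, $\gamma\in(0,1]$, $\eta\le16/5$ and $T\ge3$. Suppose (4.1) holds with $K=12+4\log^2T/\gamma^2$. With probability at least $1-\delta$, whenever Assumption 3 holds,*

$$\frac1T\sum_{t=1}^TF(\mathbf W_t)\lesssim\frac{\log^2T}{\gamma^2}\Big(\frac1{\eta T}+\frac{\log^2n+\log(2/\delta)}n\Big).$$

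*For $\eta T=n$, the right-hand side is $\widetilde O(1/(n\gamma^2))$.*

**Remark 10 (Comparison)** Theorem 9 contains Theorem 18 of Lei et al. (2026). The step size range is the same, their width condition (4.25) implies ours, and they assume $T\ge4/L=16$ throughout. Their three conditions on the bound $\beta$ for $\|\mathbf W_*\|_{2,\infty}$ are not needed. Table 1 compares the proofs.

| | Lei et al. (2026) | This paper |
|---|---|---|
| Norms tracked | Euclidean and $(2,\infty)$ | Euclidean |
| Activation pattern arguments | three | one |
| Descent step | co-coercivity and weak convexity | convexity of $\ell$ |
| Rademacher bound | split by activation pattern | one display |
| Fast rate | quoted from Srebro et al. (2010) | proved by induction |

Table 1: Ingredients of the two proofs.

## 5 Proofs

### 5.1 Proofs on Optimization

**Proof of Lemma 2** Condition on $S$. For each $i$, the variables $\mathbf w_{1,j}^\top\mathbf x_i$ with $j\le m/2$ are independent standard Gaussians. Each lies in $[-1/K,1/K]$ with probability at most $\sqrt{2/\pi}/K\le4/(5K)$. Let $E$ be the event that, for every $i$, at most $(\frac25+\frac18)\frac mK$ of them do. Hoeffding's inequality and (4.1) give

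$$\Pr(E^c)\le ne^{-m/(16K^2)}\le n(\delta/n)^4\le\delta/4 .$$

Assume $E$ and fix $\mathbf x=\mathbf x_i$. Let $J$ be the set of $j$ with $\mathbb I[\mathbf w_j^\top\mathbf x\ge0]\ne\mathbb I[\mathbf w_j^{*\top}\mathbf x\ge0]$. Then

$$\Phi(\mathbf W^*;\mathbf x)-\langle\nabla\Phi(\mathbf W;\mathbf x),\mathbf W^*\rangle=\sum_{j\in J}a_j|\mathbf w_j^{*\top}\mathbf x|. \tag{5.1}$$

For $j\in J$ we have $|\mathbf w_j^{*\top}\mathbf x|\le\|\mathbf w_j-\mathbf w_j^*\|$, and hence

$$\sum_{j\in J}|\mathbf w_{1,j}^\top\mathbf x|^2\le2\|\mathbf W-\mathbf W^*\|^2+2\|\mathbf W^*-\mathbf W_1\|^2\le6K.$$

So at most $6K^3\le\frac3{40}\frac mK$ indices in $J$ have $|\mathbf w_{1,j}^\top\mathbf x|>1/K$. Each pair $\{j,j+m/2\}$ contains one output weight of each sign. Therefore, for either sign of $a_j$, the set $J$ has at most $(\frac25+\frac18+\frac3{40})\frac mK=\frac{3m}{5K}$ indices of that sign.

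The right-hand side of (5.1) is thus a difference of two nonnegative sums. By Cauchy–Schwarz, each is at most

$$\frac1{\sqrt m}\sqrt{\frac{3m}{5K}}\;\|\mathbf W-\mathbf W^*\|\le\sqrt{6/5}<\log3 .\qquad\blacksquare$$

**Proof of Theorem 3** We show by induction on $t\in[T+1]$ that

$$\|\mathbf W_t-\mathbf W^*\|^2+\frac{2\eta}5\sum_{k<t}F_S(\mathbf W_k)\le\|\mathbf W_1-\mathbf W^*\|^2+6\eta(t-1)F_S(\mathbf W^*). \tag{5.2}$$

The right-hand side is at most $2\mathfrak C_S(\mathbf W^*)\le2K$, and the case $t=1$ is trivial.

If (5.2) holds for some $t\le T$, then Lemma 2 applies to $\mathbf W=\mathbf W_t$. Put $s_i=y_i\Phi(\mathbf W_t;\mathbf x_i)$ and $q_i=y_i\langle\nabla\Phi(\mathbf W_t;\mathbf x_i),\mathbf W^*\rangle$. Lemma 2 and (3.2) give $\ell(q_i)\le3f(\mathbf W^*;\mathbf z_i)$. By (3.1) and convexity,

$$\langle\nabla F_S(\mathbf W_t),\mathbf W^*-\mathbf W_t\rangle=\frac1n\sum_i\ell'(s_i)(q_i-s_i)\le3F_S(\mathbf W^*)-F_S(\mathbf W_t).$$

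Also $\|\nabla F_S(\mathbf W_t)\|^2\le\frac1n\sum_i\ell'(s_i)^2\le2LF_S(\mathbf W_t)$. Expanding the square gives

$$\|\mathbf W_{t+1}-\mathbf W^*\|^2\le\|\mathbf W_t-\mathbf W^*\|^2+6\eta F_S(\mathbf W^*)-2\eta(1-\eta L)F_S(\mathbf W_t).$$

Since $1-\eta L\ge1/5$, this proves (5.2) for $t+1$. $\blacksquare$

### 5.2 Proofs on Generalization

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. We include the standard proof of the contraction inequality for completeness.

**Lemma 11 (Contraction; Meir and Zhang, 2003)** *Let $g,\phi_i,h_i$ be bounded functions on a set $\Theta$, with $|\phi_i(\theta)-\phi_i(\theta')|\le|h_i(\theta)-h_i(\theta')|$ for all $\theta,\theta'$ and $i\in[k]$. Then*

$$\mathbb E\sup_\Theta\Big(g+\sum_{i=1}^k\epsilon_i\phi_i\Big)\le\mathbb E\sup_\Theta\Big(g+\sum_{i=1}^k\epsilon_ih_i\Big).$$

**Proof** Replace one $\phi_i$ at a time, conditioning on the other signs and absorbing their terms into $g$. This reduces the claim to $k=1$. In that case twice the left-hand side is

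$$\sup_{\theta,\theta'}\big(g(\theta)+g(\theta')+\phi_1(\theta)-\phi_1(\theta')\big)\le\sup_{\theta,\theta'}\big(g(\theta)+g(\theta')+|h_1(\theta)-h_1(\theta')|\big).$$

By symmetry in $\theta,\theta'$ we may drop the absolute value, which leaves twice the right-hand side. $\blacksquare$

Let $\mathcal W$ be a countable dense subset of the ball $\{\mathbf W:\|\mathbf W-\mathbf V\|\le B\}$. Since $F$ and $F_S$ are continuous, it suffices to prove Theorem 5 on $\mathcal W$. All suprema over subsets of $\mathcal W$ are then measurable.

**Lemma 12** *For all $\mathbf x_1,\dots,\mathbf x_k\in\mathcal X$,*

$$\mathbb E\sup_{\mathbf W\in\mathcal W}\sum_{i=1}^k\epsilon_i\Phi(\mathbf W;\mathbf x_i)\le B\sqrt k .$$

**Proof** Let $\lambda=\sqrt k/(2B)$. Add the nonnegative quantity $\lambda(B^2-\sum_j\|\mathbf w_j-\mathbf v_j\|^2)$ inside the supremum, and maximize over each $\mathbf r=\mathbf w_j-\mathbf v_j$ separately. Using Lemma 11, we bound the left-hand side by

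$$\begin{aligned}
&\lambda B^2+\sum_{j=1}^m\mathbb E\sup_{\|\mathbf r\|\le B}\Big(\sum_i\epsilon_ia_j\sigma\big((\mathbf v_j+\mathbf r)^\top\mathbf x_i\big)-\lambda\|\mathbf r\|^2\Big)\\
&\quad\le\lambda B^2+\sum_{j=1}^m\mathbb E\sup_{\mathbf r\in\mathbb R^d}\Big(a_j\mathbf r^\top\sum_i\epsilon_i\mathbf x_i-\lambda\|\mathbf r\|^2\Big)\\
&\quad=\lambda B^2+\sum_{j=1}^m\frac{a_j^2}{4\lambda}\,\mathbb E\Big\|\sum_i\epsilon_i\mathbf x_i\Big\|^2=\lambda B^2+\frac k{4\lambda}=B\sqrt k .\qquad\blacksquare
\end{aligned}$$

The next lemma produces the fast rate. For $u>0$, define

$$p_u(\mathbf W)=\Pr_{\mathbf z}\big(f(\mathbf W;\mathbf z)>4u\big),\qquad \Delta_u=\sup_{\mathbf W\in\mathcal W}\sum_{i=1}^n\Big(\frac{p_u(\mathbf W)}2-\mathbb I[f(\mathbf W;\mathbf z_i)>u]\Big).$$

**Lemma 13** *For every $u>0$, we have $\mathbb E\,2^{\Delta_u}\le(n+1)^{2LB^2/u}$.*

**Proof** For $\mathcal V\subseteq\mathcal W$, let

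$$\mathcal V_{\mathbf z}^-=\{\mathbf W\in\mathcal V:f(\mathbf W;\mathbf z)\le u\},\qquad\mathcal V_{\mathbf z}^+=\{\mathbf W\in\mathcal V:f(\mathbf W;\mathbf z)>4u\}.$$

Say that $\mathcal V$ *shatters* $I\subseteq[n]$ if, for every choice of signs $(\epsilon_i)_{i\in I}$, some $\mathbf W\in\mathcal V$ lies in $\mathcal V_{\mathbf z_i}^{\epsilon_i}$ for all $i\in I$. Let $N_k(\mathcal V)$ be the expected number of subsets of $[k]$ that $\mathcal V$ shatters. With the convention $\sup\emptyset=0$, let

$$M_k(\mathcal V)=\mathbb E\sup_{\mathbf W\in\mathcal V}\prod_{i=1}^k\frac{1+\mathbb I[f(\mathbf W;\mathbf z_i)\le u]+p_u(\mathbf W)}2 .$$

The $i$-th factor is at least $(1+p_u(\mathbf W)/2)\,2^{-\mathbb I[f(\mathbf W;\mathbf z_i)>u]}$, and $1+s\ge2^s$ on $[0,1]$. Hence $\mathbb E\,2^{\Delta_u}\le M_n(\mathcal W)$.

We claim that $M_k(\mathcal V)\le N_k(\mathcal V)$ for all $\mathcal V$. For $k=0$, both sides equal $\mathbb I[\mathcal V\ne\emptyset]$. For $k\ge1$, split the $k$-th factor into its three terms and take the supremum for each separately. In the third term, write $p_u(\mathbf W)=\mathbb E_{\mathbf z}\mathbb I[\mathbf W\in\mathcal V_{\mathbf z}^+]$ and move this expectation outside the supremum. Since $\mathbf z_k$ is independent of the earlier points,

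$$M_k(\mathcal V)\le\tfrac12M_{k-1}(\mathcal V)+\tfrac12\mathbb E_{\mathbf z}\big[M_{k-1}(\mathcal V_{\mathbf z}^-)+M_{k-1}(\mathcal V_{\mathbf z}^+)\big]. \tag{5.3}$$

If one of $\mathcal V_{\mathbf z_k}^-$ and $\mathcal V_{\mathbf z_k}^+$ shatters $I\subseteq[k-1]$, then so does $\mathcal V$. If both do, then $\mathcal V$ also shatters $I\cup\{k\}$. Therefore

$$\mathbb E_{\mathbf z}\big[N_{k-1}(\mathcal V_{\mathbf z}^-)+N_{k-1}(\mathcal V_{\mathbf z}^+)\big]\le N_k(\mathcal V). \tag{5.4}$$

The claim follows by induction from (5.3), (5.4) and $N_{k-1}(\mathcal V)\le N_k(\mathcal V)$.

It remains to bound $N_n(\mathcal W)$. Fix the sample and suppose that $\mathcal W$ shatters a nonempty set $I$. For every choice of signs, some $\mathbf W\in\mathcal W$ has $\epsilon_i\big(\sqrt{f(\mathbf W;\mathbf z_i)}-\frac32\sqrt u\big)\ge\frac12\sqrt u$ for all $i\in I$. Sum over $I$ and average over the signs. By (3.2) and Lemmas 11 and 12,

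$$\frac{|I|\sqrt u}2\le\mathbb E_\epsilon\sup_{\mathbf W\in\mathcal W}\sum_{i\in I}\epsilon_i\sqrt{f(\mathbf W;\mathbf z_i)}\le\sqrt{\frac L2}\;\mathbb E_\epsilon\sup_{\mathbf W\in\mathcal W}\sum_{i\in I}\epsilon_i\Phi(\mathbf W;\mathbf x_i)\le B\sqrt{\frac{L|I|}2}.$$

Thus $|I|\le2LB^2/u$, and $[n]$ has at most $(n+1)^{2LB^2/u}$ subsets of this size or smaller. $\blacksquare$

**Proof of Theorem 5** For $\mathbf W\in\mathcal W$, (3.2) gives $\sqrt{f(\mathbf W;\mathbf z)}\le\sqrt{f(\mathbf V;\mathbf z)}+B\sqrt{L/2}$, so $f(\mathbf W;\mathbf z)\le b$.

Let $Y$ be the average of $\Delta_u-(2LB^2/u)\log_2(n+1)$ over $u\in[b/n,b]$. Jensen's inequality and Lemma 13 give $\mathbb E\,2^Y\le1$. By Markov's inequality, $Y\le\log_2(1/\delta)$ with probability at least $1-\delta$. In that case

$$\int_{b/n}^b\Delta_u\,du\le2LB^2\log n\,\log_2(n+1)+b\log_2(1/\delta).$$

On the other hand, every $\mathbf W\in\mathcal W$ satisfies $\int_0^bp_u(\mathbf W)\,du=F(\mathbf W)/4$ and $\int_0^b\mathbb I[f(\mathbf W;\mathbf z_i)>u]\,du=f(\mathbf W;\mathbf z_i)$. Since $p_u\le1$,

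$$\int_{b/n}^b\Delta_u\,du\ge\frac n2\Big(\frac{F(\mathbf W)}4-\frac bn\Big)-nF_S(\mathbf W).$$

Comparing the two displays proves the theorem. $\blacksquare$

**Proof of Theorem 7** On $E$, if $\mathfrak C_S(\mathbf W^*)\le K$, then Theorem 3 gives

$$\max_{t\in[T]}\|\mathbf W_t-\mathbf W^*\|^2\le2\mathfrak C_S(\mathbf W^*),\qquad\frac1T\sum_{t=1}^TF_S(\mathbf W_t)\le\frac{5\mathfrak C_S(\mathbf W^*)}{\eta T}.$$

In each part we condition on the choices made before $S$ is drawn. We apply Theorem 5, with $\delta/4$ in place of $\delta$, to a ball containing the iterates, and average over $t$.

(a) Here $\|\mathbf W_t-\mathbf W_1\|^2\le6K$. Take $\mathbf V=\mathbf W_1$ and $B^2=6K$, so that $b=2\ell(0)+6LK$.

(b) The inequality $e^s\le1+2s$ on $[0,1]$ gives $\mathbb E_S\exp(nF_S(\mathbf W^*)/b_*)\le\exp(2nF(\mathbf W^*)/b_*)$. By Markov's inequality, with probability at least $1-\delta/2$,

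$$F_S(\mathbf W^*)\le2F(\mathbf W^*)+b_*\log(2/\delta)/n,$$

and hence $\mathfrak C_S(\mathbf W^*)\le\mathfrak C$. Take $\mathbf V=\mathbf W^*$ and $B^2=2\mathfrak C$, so that $b\le2b_*+2L\mathfrak C$.

In both parts the failure probabilities sum to at most $\delta$. $\blacksquare$

### 5.3 Proofs on NTK Separability

**Proof of Theorem 9** The logistic loss satisfies Assumption 1 with $L=1/4$, so $\eta\le4/(5L)$. Work on the event of Theorem 7(a), suppose Assumption 3 holds, and set

$$\mathbf W^*=\mathbf W_1+\frac{2\log T}\gamma\mathbf W_* .$$

Then $\|\mathbf W^*-\mathbf W_1\|^2=K-12$. Lemma 2 with $\mathbf W=\mathbf W_1$, together with (3.1), gives

$$y_i\Phi(\mathbf W^*;\mathbf x_i)\ge y_i\langle\nabla\Phi(\mathbf W_1;\mathbf x_i),\mathbf W^*\rangle-\log3\ge2\log T-\log3 .$$

Since $\ell(s)\le e^{-s}$, we get $F_S(\mathbf W^*)\le3/T^2$. Therefore $\mathfrak C_S(\mathbf W^*)\le9\eta/T+K-12\le K$. Theorem 7(a) now applies, and $K\lesssim\log^2T/\gamma^2$ gives the stated bound. $\blacksquare$

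## 6 Conclusions

The $\widetilde O(1/(n\gamma^2))$ risk bound follows from a linearization lemma, a penalized contraction step and a count of shattered sets. Width is needed only to linearize the network at the training points, while the generalization bound holds on every Euclidean ball. Any proof that gradient descent reaches the same training loss within the same distance at a smaller width would therefore give the same risk bound through Theorem 5. Extending the argument to deep networks would require a substitute for Lemma 12, which uses the fact that the network is a sum of separately parameterized neurons.

## References

S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. In *ICML*, 2019.

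N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

R. Bourneuf, P. Charbit, and S. Thomassé. A dense neighborhood lemma: Applications of partial concept classes to domination and chromatic number. In *FOCS*, 2025.

Z. Chen, Y. Cao, D. Zou, and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? In *ICLR*, 2021.

A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. In *ALT*, 2024.

Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. In *ICLR*, 2020.

S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NeurIPS*, 2008.

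M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Lei, P. Wang, Y. Ying, and D.-X. Zhou. Optimization and generalization of gradient descent for shallow ReLU networks with minimal width. *Journal of Machine Learning Research*, 27:1–35, 2026.

Y. Lei and Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.

Y. Li, Y. Lei, Z.-C. Guo, and Y. Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. In *NeurIPS*, 2025.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

M. Schliserman and T. Koren. Tight risk bounds for gradient descent on separable data. In *NeurIPS*, 2023.

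O. Shamir. Gradient methods never overfit on separable data. *Journal of Machine Learning Research*, 22(85):1–20, 2021.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.

H. Taheri and C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. *Journal of Machine Learning Research*, 25(156):1–41, 2024.
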